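# The Most Invertible Boolean Models under Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a model-inversion (MI) attack, an adversary guesses one feature from the output of a model and from side information about the other features. With exact side information, parity is the most invertible Boolean model, but a little noise makes it almost impossible to invert. We ask which model takes its place. We prove that if the side information has correlation ρ < 1/2 with the truth and the number of features is large, then the models of largest total invertibility are exactly the majority functions, up to negation of inputs. The bound has no error term and assumes nothing about balance, monotonicity or influences. The constant 1/2 is sharp: above it, majority is beaten for every even number of features. The proof rests on a sharp inequality in Gaussian space, which says that half-spaces through the origin *maximize* the expected length of the gradient after smoothing. We also determine the least invertible models at every noise rate. They too change at ρ = 1/2.**

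## I. Introduction

Wu, Fredrikson, Jha and Naughton [1] formalized MI attacks and studied them for Boolean models. When the adversary knows all other features exactly, they showed that invertibility is influence, so that parity is the most invertible model. They also found that the invertibility of parity is exponentially small once the side information is noisy, and they called this "invertibility interference." Their analysis of the noisy case concerns one attack, which they noted is not optimal. Yeom et al. [2] later related attribute inference to influence and overfitting.

Interference removes parity from the top of the ranking, which raises a question that seems not to have been asked:

*"Against an optimal adversary with noisy side information, which model is the most invertible?"*

Two cases are known. At correlation $\rho=1$ the answer is parity. At $\rho=0$ it is majority, which maximizes the sum of the degree-one Fourier coefficients [3, Theorem 2.33]. Continuity extends the second answer to an interval of correlations that depends on the number of features, but it says nothing about a fixed noise rate as the model grows. We obtain the following results.

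- For every fixed $\rho<1/2$ and all large $n$, majority is exactly the most invertible model on $n$ features. For every $\rho>1/2$ and every even $n$, it is not.
- For every $n$, majority is the most invertible model on average over $\rho$.
- Among models that depend on the target feature, parity is least invertible for $\rho\le1/2$, and AND is least invertible for $\rho\ge1/2$.
- In Gaussian space, $\mathbb E|\nabla \mathrm U_\rho F|\le\rho\sqrt{2/\pi}\,\|F\|_\infty$ for $\rho\le1/2$, with equality for the sign of a linear form.

Section II defines invertibility, and Section III collects background. Section IV states the results on Boolean models, and Section V gives the steps toward the main theorem. Section VI compares our problem with other extremal problems. All proofs are in the appendix.

## II. Measuring Invertibility under Noise

A *model* is a function $f:\{-1,1\}^n\to\{-1,1\}$. Throughout, $x$ is uniform on the cube. We write $z\sim N_\rho(x)$ if the $z_j$ are independent signs with means $\rho x_j$, where $0\le\rho\le1$. We use the operators
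$$\mathrm T_\rho h(x)=\mathbb E_{z\sim N_\rho(x)}[h(z)],\qquad \mathrm D_ih(x)=\tfrac12\big(h(x^{i\to1})-h(x^{i\to-1})\big).$$

In the game of [1, Definition 10], a computationally unbounded adversary has oracle access to $f$. It receives $(z_{-i},f(x))$, where $z\sim N_\rho(x)$, and guesses $x_i$. Its advantage is its success probability minus $1/2$.

**Definition 1** (Invertibility)**.** *Let $\mathbf{Inv}_i^\rho[f]$ be twice the largest advantage in this game. The total invertibility of $f$ is $\mathbf{Inv}^\rho[f]=\sum_i\mathbf{Inv}^\rho_i[f]$.*

Thus $\mathbf{Inv}^\rho[f]/(2n)$ is the best advantage against a uniformly chosen feature. Bayes' rule gives a formula for it.

**Lemma 1.** *$\mathbf{Inv}^\rho_i[f]=\|\mathrm T_\rho\mathrm D_if\|_1$. In particular, invertibility is nondecreasing in $\rho$.*

Put
$$S=x_1+\dots+x_n,\qquad \Lambda_n=\mathbb E|S|,\qquad \gamma=\sqrt{2/\pi}.$$
Then $\Lambda_n\sim\gamma\sqrt n$, and $\Lambda_n=\Lambda_{n-1}$ for even $n$.

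**Definition 2** (Signed Majority)**.** *A model $f$ is a signed majority if, for some $\sigma\in\{-1,1\}^n$, we have $f(x)=\operatorname{sgn}(\sigma\cdot x)$ whenever $\sigma\cdot x\ne0$.*

A signed majority has $\sigma_i\mathrm D_if\ge0$ for all $i$. Hence $\mathbf{Inv}^\rho[f]=\mathbb E[f(x)\,\sigma\cdot x]=\Lambda_n$ for every $\rho$.

It is useful to let the adversary move first and to choose the model afterwards.

**Definition 3** (Strategy)**.** *A strategy is a tuple $g=(g_1,\dots,g_n)$ of real functions on the cube such that $g_i$ does not depend on coordinate $i$. It is Boolean if all its values are $\pm1$. Its score is $H_g=\sum_ix_i\mathrm T_\rho g_i$.*

**Lemma 2.** *$\mathbf{Inv}^\rho[f]$ is the maximum of $\mathbb E[fH_g]$ over Boolean strategies. If $\rho\le1/2$, every strategy satisfies*
$$\mathbb E H_g^2\le\sum_i\big((\mathbb Eg_i)^2+\tfrac12\operatorname{Var}g_i\big).$$

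## III. Preliminaries

**Boolean Analysis.** We need three standard forms of hypercontractivity. See [3, Chapters 9 and 10] for (a) and (b), and [4], [5] for (c).

**Lemma 3.** *Let $0<s<1$, and let $F$ be a real function on the cube.*

- *(a) $\|\mathrm T_sF\|_3\le\|F\|_{1+2s^2}$.*
- *(b) A multilinear polynomial $P$ of degree $d$ in independent uniform signs and standard Gaussians satisfies $\|P\|_4\le3^{d/2}\|P\|_2$.*
- *(c) If $F\ge0$, $q<p<1$ and $s^2\le(1-p)/(1-q)$, then $\|\mathrm T_sF\|_q\ge\|F\|_p$.*

Taking $q=-\ell$ and $p=1-s^2(1+\ell)$ in (c) gives
$$\mathbb E(\mathrm T_sF)^{-\ell}\le C(s,\ell,a)\quad\text{if }0\le F\le1,\ \ \mathbb EF\ge a>0,\ \ 0<\ell<s^{-2}-1.\tag{1}$$

**Gaussian Space.** Expectations on $\mathbb R^d$ refer to the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm. The noise operator is $\mathrm U_\rho F(x)=\mathbb E_yF(\rho x+\sqrt{1-\rho^2}\,y)$. It multiplies the orthonormal Hermite polynomial $h_\alpha$ by $\rho^{|\alpha|}$. The adjoint of the gradient is $\nabla^*u=x\cdot u-\operatorname{div}u$.

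## IV. Extremal Models

### A. Most Invertible Models

Our main result is the following.

**Theorem 1.**

1. *For every $0\le\rho<1/2$ there is $n_0$ such that every model on $n\ge n_0$ features satisfies*
$$\mathbf{Inv}^\rho[f]\le\Lambda_n,$$
*with equality if and only if $f$ is a signed majority.*
2. *For every $\rho>1/2$ and every even $n$, the model $\mathrm{MAJ}_{n-1}(x_1x_2,x_3,\dots,x_n)$ has total invertibility greater than $\Lambda_n$.*

The threshold corresponds to flipping each bit of side information with probability $1/4$. With more noise than that, a large model gains nothing from interactions between features, although without noise such interactions raise the total from order $\sqrt n$ to $n$.

**Corollary 1.** *There is an absolute constant $\rho_0>0$ such that, for every $n$ and every $\rho\le\rho_0$, the most invertible models are exactly the signed majorities.*

A model that beats majority at some noise rates must lose to it at others.

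**Theorem 2.** *For every $n$ and every model, $\int_0^1\mathbf{Inv}^\rho[f]\,d\rho\le\Lambda_n$.*

Theorem 1 does not settle the endpoint $\rho=1/2$, or the threshold for odd $n$ alone. A majority of $\lfloor n/2\rfloor$ disjoint two-bit parities has total invertibility $2\rho\Lambda_{\lfloor n/2\rfloor}\sim\sqrt2\,\rho\Lambda_n$. So the threshold for odd $n$ lies in $[1/2,1/\sqrt2]$.

**Question 1.** *Is the threshold for odd $n$ equal to $1/\sqrt2$? Does $\mathbf{Inv}^{1/2}[f]\le\Lambda_n$ hold for every $n$?*

### B. Least Invertible Models

Without noise, the least nonzero invertibility is $2^{1-n}$, attained by AND [1]. With enough noise, parity moves from the top of the ranking to the very bottom.

**Theorem 3.** *If $f$ depends on $x_i$, then $\mathbf{Inv}_i^\rho[f]\ge\min(\rho,1/2)^{n-1}$. Parity attains this bound for all $i$ when $\rho\le1/2$, and AND does so when $\rho\ge1/2$.*

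## V. From Gaussian Space to the Cube

The proof of Theorem 1 has two stages. A Gaussian inequality shows that any strategy competitive with majority nearly ignores its side information. An argument on the cube then shows that the model must be exactly a majority.

### A. Half-Spaces Maximize the Smoothed Gradient

**Theorem 4.** *Let $0<\rho\le1/2$. Every measurable $F:\mathbb R^d\to[-1,1]$ satisfies $\mathbb E|\nabla\mathrm U_\rho F|\le\rho\gamma$, with equality for $F=\operatorname{sgn}x_1$. Moreover, every measurable $u:\mathbb R^d\to\mathbb R^d$ with $|u|\le1$ satisfies*
$$\mathbb E|\nabla^*\mathrm U_{1/2}u|\le\gamma\Big(1-\tfrac14\big(1-\mathbb E|u|^2\big)^2\Big).\tag{2}$$

An unweighted $L^2$ estimate cannot prove this, because the smoothed gradient of a half-space does not have constant length. We use that length as a weight and work on lines parallel to the barycenter of $F$. This reduces the theorem to one dimension.

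For bounded $\varphi:\mathbb R\to\mathbb R$, define
$$m_j=\gamma^{-1}\mathbb E[\varphi(t)t^j],\qquad d_0=m_1,\qquad d_j=m_{j+1}-jm_{j-1}\quad(j\ge1),$$
$$R(\varphi)=\sum_{j\ge2}\frac{d_j^2}{3^jj!},\qquad B(\varphi)=\frac{44m_0^2-28m_0m_2+29m_2^2}{72}.$$

**Lemma 4.** *If $\varphi$ takes values $\pm1$, then*
$$m_1^2+B+R\le1+0.32\,(0.65-|m_1|)_+^2.$$

### B. Strategies That Compete with Majority

The invariance method of Mossel, O'Donnell and Oleszkiewicz [6] transfers (2) to the cube. No assumption on influences is needed, since a bounded number of features contributes only $O(1)$ to a total of order $\sqrt n$.

**Lemma 5.** *Fix $\rho<1/2$ and $\varepsilon>0$. For all large $n$, every Boolean strategy with $\sum_i\operatorname{Var}g_i\ge\varepsilon n$ satisfies $\mathbb E|H_g|<\Lambda_n$.*

The remaining strategies may differ from constants on exponentially small sets, which a limit theorem cannot detect.

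**Lemma 6.** *Fix $1/4\le\rho<1/2$. There is $\varepsilon>0$ such that the following holds for all large even $n$. Let $g$ be a Boolean strategy with $\mathbb Eg_i\ge0$ for all $i$ and $\sum_i\Pr[g_i=-1]\le\varepsilon n$. If a model $f$ satisfies $\mathbb E[fH_g]\ge\Lambda_n$, then $f=\operatorname{sgn}S$ wherever $S\ne0$.*

The proof explains the constant $1/2$. Think of one attacker per feature, and orient each pair of features at random. Let each attacker see only its out-neighbors, with correlation $2\rho$. This simulates correlation $\rho$. No two attackers see each other's targets, so their successes are pairwise uncorrelated. The simulation is available exactly when $2\rho\le1$.

## VI. Connections with Other Extremal Problems

**Connection with Noise Stability.** Majority Is Stablest [6] is an asymptotic statement about functions with small influences. For the information that $f(x)$ carries about a noisy copy of $x$, the unrestricted optimum is a dictator, by recent proofs of the Courtade–Kumar conjecture such as [7], [8]. Theorem 1 singles out majority exactly, among all functions.

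**Connection with Prediction and Distillation.** Weinberger and Shayevitz [9] compare majority and dictators as aids to sequential prediction under quadratic loss. In correlation distillation with erasures, which is another $L^1$ problem, Ivanisvili and Xie [10] show that majority can fail but is optimal on an interval depending on $n$. We use the same continuity argument for the small cases of Corollary 1. Kamath, Kumar and Manurangsi [11] nearly determine the valid range in that problem.

**Connection with Gaussian Isoperimetry.** Half-spaces minimize Gaussian surface area among sets of given measure (see [3, Chapter 11]). Theorem 4 shows that, after enough smoothing, centered half-spaces maximize the corresponding functional. Reduction to the direction of the barycenter is a familiar device, used for instance in lower bounds for Grothendieck's constant [12].

## References

[1] X. Wu, M. Fredrikson, S. Jha, and J. F. Naughton, "A methodology for formalizing model-inversion attacks," in *CSF*, 2016. Also titled "A methodology for modeling model-inversion attacks."

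[2] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," in *CSF*, 2018.

[3] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[4] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[5] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.

[6] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[7] V. K. Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184, 2026.

[8] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931, 2026.

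[9] N. Weinberger and O. Shayevitz, "On the optimal Boolean function for prediction under quadratic loss," arXiv:1607.02381, 2016.

[10] P. Ivanisvili and X. Xie, "Counterexample to majority optimality in NICD with erasures," arXiv:2510.20013, 2025.

[11] P. Kamath, R. Kumar, and P. Manurangsi, "When majority fails: Tight bounds for correlation distillation conjectures," arXiv:2604.06590, 2026.

[12] J. A. Reeds, "A new lower bound on the real Grothendieck constant," manuscript, 1991.

[13] P. Ivanisvili, R. van Handel, and A. Volberg, "Rademacher type and Enflo type coincide," *Ann. of Math.*, vol. 192, 2020.

## Appendix

### Proof of Lemma 1

For $y=\pm1$ we have $\mathbb E[x_i\mathbf 1_{f(x)=y}\mid z_{-i}]=\frac y2\mathrm T_\rho\mathrm D_if(z)$. The best guess on input $(z_{-i},y)$ is the sign of this number. Its correlation with $x_i$, which is twice its advantage, is $\mathbb E|\mathrm T_\rho\mathrm D_if|$. Monotonicity holds because noise operators contract $L^1$. □

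### Proof of Lemma 2

The first claim follows from $\mathbb E[fH_g]=\sum_i\mathbb E[g_i\mathrm T_\rho\mathrm D_if]$. For the second, Parseval and Cauchy–Schwarz give
$$\mathbb EH_g^2=\sum_{A\ne\emptyset}\rho^{2|A|-2}\Big(\sum_{i\in A}\widehat{g_i}(A\setminus i)\Big)^2\le\sum_i\sum_A(|A|+1)\rho^{2|A|}\widehat{g_i}(A)^2.$$
Finally, $(k+1)4^{-k}\le1/2$ for $k\ge1$. □

### Proof of Theorem 2

Give the coordinates independent uniform times in $[0,1]$, and let $V_i$ be the set of coordinates earlier than $i$. Given that $i$ has time $\rho$, the average of $\mathbb E[\mathrm D_if\mid x_{V_i}]$ over $V_i$ is $\mathrm T_\rho\mathrm D_if$. Let $\sigma_i\in\{-1,1\}$ be the sign of $\mathbb E[\mathrm D_if\mid x_{V_i}]$. By convexity,
$$\int_0^1\mathbf{Inv}^\rho[f]\,d\rho\le\sum_i\mathbb E[\sigma_i\mathrm D_if]=\mathbb E\Big[f\sum_i\sigma_ix_i\Big].$$
For fixed times, $\sigma_i$ depends only on earlier coordinates. So the $\sigma_ix_i$ are independent uniform signs, and the right side is at most $\Lambda_n$. □

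### Proof of Theorem 3

We show by induction that a nonzero integer-valued function $h$ of $d$ bits has $\|\mathrm T_\rho h\|_1\ge\min(\rho,1/2)^d$. The case $d=0$ is clear. Writing $h=h_0+x_dh_1$, we have
$$\|\mathrm T_\rho h\|_1=\mathbb E\max\big(|\mathrm T_\rho h_0|,\rho|\mathrm T_\rho h_1|\big).$$
If $h_0\not\equiv0$, apply the hypothesis to $2h_0$. Otherwise apply it to $h_1$. Now take $h=\mathrm D_if$ and $d=n-1$. Parity gives $\rho^{n-1}$ and AND gives $2^{1-n}$. □

### Proof of Lemma 4

Let $d\nu=te^{-t^2/2}dt$, a probability measure on $(0,\infty)$. Let $\varphi_e,\varphi_o$ be the even and odd parts of $\varphi$. At each $t>0$, one of them is $\pm1$ and the other is $0$. Put $E=\{t>0:\varphi_e(t)\neq0\}$ and $a=\nu(E)$. Then
$$m_1=\int\varphi_o\,d\nu,\qquad |m_1|\le1-a,\qquad (m_0,m_2)=\int\varphi_e(t)\,(1/t,\,t)\,d\nu.$$

**Bounding $R$.** For $j\ge2$ let $k_j=t^j-jt^{j-2}$. Then $d_j$ equals $\int\varphi_ok_j\,d\nu$ for even $j$ and $\int\varphi_ek_j\,d\nu$ for odd $j$. From $k_j\,d\nu=-d(t^je^{-t^2/2})$ and $\int t^{2i}d\nu=2^ii!$ we get
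$$\int k_j\,d\nu=0,\qquad\int|k_j|\,d\nu=2(j/e)^{j/2},\qquad\kappa_j:=\frac{\int k_j^2\,d\nu}{3^jj!}=\Big(\frac23\Big)^j\frac{j}{4(j-1)}.$$
Here $\kappa_2=2/9$, $\kappa_3=1/9$ and $\sum_{j\ge3}\kappa_j=1/9+(\ln3)/6<0.3$.

By Cauchy–Schwarz, the $j$-th term of $R$ is at most $\kappa_j(1-a-m_1^2)$ for even $j$, and at most $\kappa_ja$ for odd $j$. By Stirling's bound it is also at most $4\cdot3^{-j}/\sqrt{2\pi j}$. These last numbers sum to less than $0.015$ over $j\ge4$, and to less than $0.05$ over $j\ge3$.

Use the Cauchy–Schwarz bounds for all $j$, or for $j\le3$, or for $j=2$, and the Stirling bound for the other terms. Each resulting bound on $m_1^2+R$ increases with $m_1^2$. Hence
$$m_1^2+R\le(1-a)^2+\tfrac29a(1-a)+\tau,\qquad\tau=\min\{0.3a,\ a/9+0.015,\ 0.05\}.$$
Since $0.65-|m_1|\ge a-0.35$, it suffices to prove
$$B+\tau\le\tfrac{16}9a-\tfrac79a^2+0.32(a-0.35)_+^2.\tag{3}$$

**First bound on $B$.** We show that $B\le1.41a$ for $a\le0.218$. We may assume $a>0$. Let $A_0=44/72$, $A_2=29/72$ and $\lambda=\sqrt{1.41/(4a)}$. Then $\lambda>2\sqrt{A_2}>1$.

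As $\sqrt B$ is a norm of $(m_0,m_2)$, we have $\sqrt B\le\int_Er\,d\nu$, where $r(t)^2=(44t^{-2}-28+29t^2)/72$. Splitting at $t^2=28/29$ and $t^2=44/28$ shows that $r\le\max(\sqrt{A_0}/t,\,1,\,\sqrt{A_2}\,t)$. With $b=\lambda/\sqrt{A_2}>2$, it follows that
$$\sqrt B\le\lambda a+\int(r-\lambda)_+\,d\nu\le\lambda a+\frac{A_0}{2\lambda}+\frac{A_2}\lambda\, b\int_b^\infty e^{-t^2/2}dt.$$
The function $b\int_b^\infty e^{-t^2/2}dt$ decreases for $b\ge1$ and is less than $0.115$ at $b=2$. Since $A_0/2+0.115A_2<1.41/4$, we get $\sqrt B\le\lambda a+1.41/(4\lambda)=\sqrt{1.41a}$.

**Second bound on $B$.** We show that $B\le0.975(a+0.1)$ for all $a$. Let $t_0=0.45$ and $W(t)=\max(t,t_0)$. Then
$$\int_EWe^{-t^2/2}dt\le a+\frac{t_0^2}2-\frac{t_0^4}{24}+\frac{t_0^6}{240}<a+0.1.$$
Put $J_k=\int_0^\infty t^ke^{-t^2/2}W^{-1}dt$. For all real $v_0,v_2$, Cauchy–Schwarz gives
$$(v_0m_0+v_2m_2)^2\le(a+0.1)(J_0v_0^2+2J_2v_0v_2+J_4v_2^2).$$
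Therefore $B/(a+0.1)$ is at most the larger eigenvalue of
$$\frac1{72}\begin{pmatrix}44&-14\\-14&29\end{pmatrix}\begin{pmatrix}J_0&J_2\\J_2&J_4\end{pmatrix}.$$
Split each integral at $t_0$ and use the power series of the error function and the exponential integral. To within $10^{-4}$,
$$J_0=0.96725+0.90585,\qquad J_2=0.06354+0.90371,\qquad J_4=0.00763+1.99042.$$
The product matrix thus has trace below $1.5735$ and determinant above $0.5846$. Its characteristic polynomial is positive at $0.975$, which exceeds half the trace. So both eigenvalues are below $0.975$.

**Checking (3).** Substitute the bounds in the following table. On each interval, the right side of (3) minus the left side becomes a concave quadratic. The last column gives lower bounds for its values at the two endpoints.

| Range of $a$ | Bound on $B$ | Bound on $\tau$ | Endpoint values |
|---|---|---|---|
| $[0,\,0.08]$ | $1.41a$ | $0.3a$ | $0,\ 0.0004$ |
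| $[0.08,\,0.218]$ | $1.41a$ | $a/9+0.015$ | $0.0005,\ 0.003$ |
| $[0.218,\,0.35]$ | $0.975(a+0.1)$ | $a/9+0.015$ | $0.001,\ 0.03$ |
| $[0.35,\,1]$ | $0.975(a+0.1)$ | $0.05$ | $0.03,\ 0.01$ |

This proves (3). □

### Proof of Theorem 4

Write $\mathrm U=\mathrm U_{1/2}$. Let $F$ take values $\pm1$, and put $V=2\nabla\mathrm UF$. We will find a function $w>0$ with
$$\mathbb Ew=1,\qquad\mathbb E[1/w]\le2,\qquad\mathbb E\big[|V|^2/w\big]\le\gamma^2.\tag{4}$$
Rotate so that $\mathbb E[xF(x)]=\gamma\bar p\,e_1$ with $\bar p\ge0$. If $W_k$ denotes the Hermite weight of $F$ at degree $k$, then
$$\mathbb E|V|^2=\sum_kk4^{1-k}W_k\le\tfrac12(1+\gamma^2\bar p^2).\tag{5}$$
For $\bar p<0.65$ this is less than $\gamma^2$, and $w=1$ works.

Assume now that $\bar p\ge0.65$. Take $w(x)=\omega(x_1)$, where $\omega(t)=\frac2{\sqrt3}e^{-t^2/6}$ is the density of $N(0,3/4)$ relative to $N(0,1)$. Then $\mathbb E[1/w]=3/\sqrt8<2$.

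**One variable.** The polynomials $e_j(t)=h_j(2t/\sqrt3)$ form an orthonormal basis for the weight $\omega$, and $\mathrm Ue_j=t^j/\sqrt{3^jj!}$. For bounded $\varphi$, the coefficients of $\mathrm U\varphi/\omega$ in this basis are therefore $\gamma m_j/\sqrt{3^jj!}$. Those of $2(\mathrm U\varphi)'/\omega$ are $\mathbb E[\varphi\,\nabla^*\mathrm Ue_j]=\gamma d_j/\sqrt{3^jj!}$. By Parseval,
$$\mathbb E\frac{(\mathrm U\varphi)^2}\omega=\gamma^2P(\varphi),\qquad\mathbb E\frac{4((\mathrm U\varphi)')^2}\omega=\gamma^2Q(\varphi),$$
where
$$P=\sum_{j\ge0}\frac{m_j^2}{3^jj!},\qquad Q=m_1^2+\tfrac13(m_2-m_0)^2+R.$$

Let $\tilde m_j,\tilde d_j$ denote $m_j,d_j$ divided by $\sqrt{3^jj!}$. The definition of $d_j$ gives $|\tilde m_{j+1}|\le(|\tilde d_j|+|\tilde m_{j-1}|)/3$ for $j\ge2$. Hence $\sum_{j\ge3}\tilde m_j^2\le\frac29(R+\sum_{j\ge1}\tilde m_j^2)$, which rearranges to
$$P\le m_0^2+\tfrac37m_1^2+\tfrac1{14}m_2^2+\tfrac27R.\tag{6}$$

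**The other variables.** Expand $F(t,x')=\sum_\alpha F_\alpha(t)h_\alpha(x')$. Then
$$\gamma^{-2}\,\mathbb E\big[|V|^2/w\big]=\sum_\alpha\Big(4^{-|\alpha|}Q(F_\alpha)+|\alpha|4^{1-|\alpha|}P(F_\alpha)\Big).\tag{7}$$
Let $\mathcal Q=m_1^2+B+R$. Since $B=\frac13(m_2-m_0)^2+\frac5{72}(2m_0+m_2)^2$, the term with $\alpha=0$ is at most $\mathcal Q(F_0)$. We claim that each other term is at most $(\mathcal Q-0.32m_1^2)(F_\alpha)$.

If $|\alpha|=1$, the rotation ensures that $m_0(F_\alpha)=0$. By (6), the term is at most $\frac{19}{28}m_1^2+\frac{13}{84}m_2^2+\frac{15}{28}R$, which suffices.

If $|\alpha|\ge2$, the term is at most
$$\frac Q{16}+\frac P2\le\frac{31}{112}m_1^2+\frac{23}{112}R+\Big[\frac{m_0^2}2+\frac{m_2^2}{28}+\frac{(m_2-m_0)^2}{48}\Big].$$
Subtracting the bracket from $B$ leaves $(91m_0^2-350m_0m_2+349m_2^2)/1008$. This is nonnegative because $91\cdot349>175^2$, and the claim follows.

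Now apply Parseval in $x'$ to the functions $\varphi=F(\cdot,x')$. The mean of $m_1(\varphi)$ is $\bar p$. So (7) is at most
$$\mathbb E_{x'}\big[\mathcal Q(\varphi)-0.32(m_1(\varphi)-\bar p)^2\big].$$
As $|m_1-\bar p|\ge(0.65-|m_1|)_+$, Lemma 4 bounds this by $1$. This proves (4).

**Conclusion.** Given $u$, choose $F=\pm1$ to be the sign of $\nabla^*\mathrm Uu$. Put $Y=1-|u|^2\in[0,1]$. By (4),
$$\mathbb E|\nabla^*\mathrm Uu|=\mathbb E[u\cdot V]\le\gamma\sqrt{1-\mathbb E[wY]},\qquad(\mathbb EY)^2\le\mathbb E[wY]\,\mathbb E[Y/w]\le2\,\mathbb E[wY].$$
These give (2). By duality, $\mathbb E|2\nabla\mathrm UF|\le\gamma$ whenever $|F|\le1$. Smaller $\rho$ follow from $\rho^{-1}\nabla\mathrm U_\rho F=\mathrm U_{2\rho}(2\nabla\mathrm UF)$. For $F=\operatorname{sgn}x_1$, the function $\partial_1\mathrm U_\rho F$ is positive and has mean $\rho\gamma$. □

### Proof of Lemma 5

Let $s=2\rho<1$ and $u=n^{-1/2}(\mathrm T_sg_1,\dots,\mathrm T_sg_n)$. Then $|u|\le1$ and $\mathbb E|u|^2\le1-\kappa$, where $\kappa=(1-s^2)\varepsilon$. For a strategy $v$, write $\mathcal Hv=\sum_ix_i\mathrm T_{1/2}v_i$. We have $H_g=\sqrt n\,\mathcal Hu$, and $\mathcal H$ contracts $L^2$ by Lemma 2.

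Fix $\eta>0$ and an integer $d$ with $s^d\le\eta$. For a small $\tau>0$, let $J=\{j:\|\mathrm D_ju\|_2^2>\tau\}$. Since $\sum_j\|\mathrm D_ju\|_2^2\le\sup_kks^{2k}$, the size of $J$ is bounded independently of $n$.

Obtain $v$ from $u$ by deleting all Fourier terms of degree above $d$ and setting the components indexed by $J$ to zero. For large $n$ we have $\|u-v\|_2\le2\eta$. For $j\notin J$, both $\mathrm D_jv$ and $\mathrm D_j\mathcal Hv=\mathrm T_{1/2}v_j+\frac12\mathcal H\mathrm D_jv$ have squared norm at most $\tau$, again for large $n$.

Following [6], replace the variables outside $J$ by standard Gaussians, one at a time. Let $P$ be either of the multilinear polynomials $v$ and $\mathcal Hv$, and let $\Psi$ have third derivative bounded in operator norm. Signs and Gaussians have the same first two moments. So Taylor's theorem and Lemma 3(b) bound the effect of step $j$ on $\mathbb E\Psi(P)$ by $C_d\|\Psi'''\|_\infty\|\mathrm D_jP\|_2^3$. Here Lemma 3(b) extends to vectors because $\||P|^2\|_2\le\sum_i\|P_i\|_4^2$. The total effect is at most $C_d(d+1)\|\Psi'''\|_\infty\sqrt\tau$.

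We use this twice, with $\tau$ small in terms of $d$ and $\eta$.

- Take $P=\mathcal Hv$ and $\Psi$ within $\eta$ of the absolute value. Then $\mathbb E|\mathcal Hv|$ changes by at most $3\eta$.
- Take $P=v$ and $\Psi(y)=\chi(|y|)$, where $\chi$ is smooth, has bounded second and third derivatives, and satisfies $(t-1-\eta)_+^2\le\chi(t)\le(t-1)_+^2$. The bound on $\Psi'''$ does not depend on the dimension. On the cube, $\mathbb E\Psi(v)\le4\eta^2$. So after the replacement, $\|v-\Pi v\|_2\le4\eta$, where $\Pi$ is the nearest-point projection onto the unit ball.

After the replacement we have $\mathcal Hv=\nabla^*\mathrm U_{1/2}\mathrm T^J_{1/2}v$, because $v_i$ does not depend on variable $i$. Here $\mathrm T^J$ acts on the remaining signs, and the other operators act on the Gaussians. The operator $\nabla^*\mathrm U_{1/2}$ contracts $L^2$, by the identity in (5) and duality.

The field $\mathrm T_{1/2}^J\Pi v$ takes values in the unit ball and has second moment at most $1-\kappa$. Apply (2) to it for each fixed $x_J$, and average using Jensen's inequality. Adding the three errors gives
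$$n^{-1/2}\,\mathbb E|H_g|\le\gamma(1-\kappa^2/4)+9\eta.$$
Choose $9\eta<\gamma\kappa^2/4$ and recall that $\Lambda_n/\sqrt n\to\gamma$. □

### Proof of Lemma 6

Write $g_i=1-2b_i$ and $\mu_i=\mathbb Eb_i\le1/2$. Order the features so that $\mu_1\ge\mu_2\ge\cdots$. Fix $\rho<r<r'<1/2$, and put
$$\theta=\rho/r,\qquad\beta=\frac2{1+2r'^2}>\frac43.$$
Constants $c,C>0$ depend only on $\rho$ unless stated otherwise. For $I\subseteq[n]$, define
$$N_I=\sum_{i\in I}x_i\mathrm T_\rho b_i,\quad\tilde N_I=\theta^{-1}\sum_{i\in I}x_i\mathrm T_rb_i,\quad\mathsf a(I)=\sum_{i\in I}\mu_i^{4/3},\quad\mathsf b(I)=\sum_{i\in I}\mu_i^\beta.$$
With $N=N_{[n]}$, we have $H_g=S-2N$. Let $y\sim N_\theta(x)$, so that $N_I(x)=\mathbb E[\tilde N_I(y)\mid x]$. We begin with four estimates.

**(E1)** Let $Y$ be the sum of at least $n/2$ specified coordinates of $x$. For all $y$ and $k$,
$$\Pr[Y=k\mid y]\le C/\sqrt n,\qquad\big|\Pr[Y=k+2\mid y]-\Pr[Y=k\mid y]\big|\le C/n.$$
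Both follow by Fourier inversion, since the conditional characteristic function has modulus at most $\exp(-cn\sin^2t)$.

**(E2)** For $0<s<1$ and any strategy $h$,
$$\Big\|\sum_ix_i\mathrm T_sh_i\Big\|_3^2\le C_s\sum_i\|h_i\|_3^2.$$
To see this, let $z\sim N_s(x)$. The dual form of a formula from [13] reads
$$(1-s^2)\sum_ix_i\mathrm T_sh_i(x)=\mathbb E\Big[\sum_i(x_i-sz_i)h_i(z)\,\Big|\,x\Big].$$
Given $z$, the variables $x_i-sz_i$ are independent, centered and bounded. So the inner sum has conditional third absolute moment at most $C(\sum_ih_i(z)^2)^{3/2}$. Jensen's inequality and the triangle inequality in $L^{3/2}$ finish the estimate.

Taking $s=r/r'$ and $h_i=\mathrm T_{r'}b_i$ for $i\in I$, and using Lemma 3(a), we obtain
$$\|\tilde N_I\|_3^2\le C\,\mathsf b(I).\tag{8}$$

For the next two estimates, call a function $F$ on the cube a *weight* if $0\le F\le C$ and $\mathbb EF\ge c$.

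**(E3)** A weight satisfies $\mathbb E[b_i\mathrm T_rF]\ge c\mu_i^{4/3}$. Indeed, Hölder's inequality gives
$$\mu_i\le\big(\mathbb E[b_i\mathrm T_rF]\big)^{3/4}\big(\mathbb E(\mathrm T_rF)^{-3}\big)^{1/4},$$
and (1) applies because $r<1/2$.

**(E4)** Let $F$ be a weight, and take at most four functions $F_j$ with values in $[0,1]$ and means at least $a>0$. Then $\mathbb E[F\prod_j\mathrm T_{2\rho}F_j]\ge c(a)>0$. Indeed, by (1) and Markov's inequality, there is $t=t(a)>0$ such that the event $\min_j\mathrm T_{2\rho}F_j<t$ carries at most half the mass of $F$.

We now distinguish two cases, using a small constant $\delta=\delta(\rho)$ chosen in the first.

#### Case 1: $\mu_2\le\delta$

Let $M$ equal $\operatorname{sgn}S$ where $S\ne0$, and $f$ where $S=0$. Then $0\le\mathrm D_iM\le\mathbf 1_{|S|\le2}$. Writing $f=M+(f-M)$ gives
$$\mathbb E[fH_g]-\Lambda_n\le-2\sum_i\mathbb E[b_i\mathrm T_\rho\mathrm D_iM]+\mathbb E\big[\mathbf 1_{f\ne M}(4|N|-2|S|)\big].\tag{9}$$

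For $i\ne j$, monotonicity of $M$ gives
$$\mathbb E\mathrm D_iM+\mathbb E\mathrm D_jM=\mathbb E[M\cdot(x_i+x_j)]\ge\Pr[S-x_i-x_j=0]\ge c/\sqrt n.$$
Together with (E1), this shows that $\sqrt n\,\mathrm T_\theta\mathrm D_iM$ is a weight for all but at most one $i$. Let $I=\{2,\dots,n\}$. Since $\mu_1$ is the largest mean, (E3) shows that the sum over $i$ in (9) is at least $c\,\mathsf a(I)/\sqrt n$.

For the last term of (9), put $D=\mathrm T_r(1-b_1)\in(0,1]$. We have $|N(x)|\le\mathbb E[1-D(y)+|\tilde N_I(y)|\mid x]$, and $|S|\in\{2,4,\dots\}$ wherever $f\ne M$. By Jensen's inequality and (E1), the term is at most
$$\frac C{\sqrt n}\sum_{j\ge1}\mathbb E\big(1-D+|\tilde N_I|-j\big)_+\le\frac C{\sqrt n}\sum_{j\ge1}\mathbb E\big(|\tilde N_I|-jD\big)_+\le\frac C{\sqrt n}\,\mathbb E\frac{\tilde N_I^2}D.$$
By Hölder's inequality, (8) and (1), we have $\mathbb E[\tilde N_I^2/D]\le\|\tilde N_I\|_3^2\|1/D\|_3\le C\,\mathsf b(I)$. Thus (9) implies
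$$0\le-c\,\mathsf a(I)+C\,\mathsf b(I)\le\big(-c+C\delta^{\beta-4/3}\big)\mathsf a(I).$$
Fix $\delta$ so that the bracket is negative. Then $b_i=0$ for all $i\ge2$, and so $|N|=\mathrm T_\rho b_1<1$ everywhere. The right side of (9) is now negative unless $f=M$. This proves the lemma in Case 1.

#### Case 2: $\mu_2>\delta$

We show that $\mathbb E|H_g|<\Lambda_n$, so that this case cannot occur. For $\delta'\in(0,\delta)$ to be chosen, put
$$K=\{i:\mu_i>\delta'\},\qquad L=[n]\setminus K,\qquad k=|K|.$$
Then $1,2\in K$ and $k\le\varepsilon n/\delta'$. Let $S_K$ and $S_L$ be the partial sums of $x$.

**Claim.** There is $c_1>0$, independent of $\delta'$, such that for $\varepsilon$ small enough in terms of $\rho$ and $\delta'$,
$$\sqrt n\,\big(\Lambda_n-\mathbb E|S-2N_K|\big)\ge c_1\big(1+\mathsf b(K)\big).\tag{10}$$

*Reduction to a second moment.* We may assume $|L|\ge n/2$. Condition on $y_L$. Then $x_K$ is uniform and independent of $S_L$. For $i\in K$, let $\bar g_i=(\mathrm T_r^Lg_i)(\cdot,y_L)$, where $\mathrm T^L$ acts only on the coordinates in $L$. This is a $[-1,1]$-valued strategy on $\{-1,1\}^K$. Its score $G=\sum_{i\in K}x_i\mathrm T_\rho\bar g_i$ satisfies $\mathbb E[G\mid x]=S_K-2N_K$. With $\Phi(t)=\mathbb E[|S_L+t|\mid y_L]$, Jensen's inequality gives
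$$\Lambda_n-\mathbb E|S-2N_K|\ge\mathbb E[\Phi(S_K)-\Phi(G)].$$

Since $n$ is even, $\Phi$ is piecewise linear with kinks on $k+2\mathbb Z$. Its slope jumps by $2\Pr[S_L=-t\mid y_L]$ at a kink $t$. Let $q$ be the piecewise linear interpolation of $t^2$ on $k+2\mathbb Z$. Its slope jumps by $4$ at each kink, and $t^2\le q(t)\le t^2+1$. Put
$$F(y_L)=\sqrt n\,\Pr[S_L\in\{0,1\}\mid y_L].$$
By (E1), $F$ is a weight, and $\Phi-Fq/(2\sqrt n)$ has slope jumps of size $O((1+|t|)/n)$. This difference is therefore an affine function plus $O((1+|t|)^3/n)$.

Given $y_L$, both $S_K$ and $G$ have mean zero and third absolute moment $O(k^{3/2})$, by (E2). Also $\mathbb Eq(S_K)=k$. Hence
$$\sqrt n\,\big(\Lambda_n-\mathbb E|S-2N_K|\big)\ge\tfrac12\mathbb E[F\Delta]-Ck\sqrt{k/n},\qquad\Delta=k-\mathbb E[q(G)\mid y_L].\tag{11}$$

*First bound on $\Delta$.* Let $p_i(y_L)=\mathbb E[\mathrm T_rb_i(y)\mid y_L]$, so that $\bar g_i$ has mean $1-2p_i$. Lemma 2 and $q(t)\le t^2+1$ give
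$$\Delta\ge2\sum_{i\in K}p_i(1-p_i)-1.$$
By (E3) and Lemma 3(a), $\mathbb E[Fp_i(1-p_i)]\ge c\mu_i^{4/3}-C\mu_i^\beta$. This is at least a constant multiple of $\mu_i^\beta$ when $\mu_i$ is below a constant depending only on $\rho$. For larger $\mu_i$ the same conclusion follows from (E4), since $\mathrm T_r=\mathrm T_{2\rho}\mathrm T_{r/(2\rho)}$. Thus
$$\mathbb E[F\Delta]\ge c\,\mathsf b(K)-C.\tag{12}$$

*Second bound on $\Delta$.* Choose a uniformly random tournament on $K$, and let $V_i$ be the set of out-neighbors of $i$. Let $u_i$ be $\mathrm T_{2\rho}\bar g_i$ averaged over the coordinates in $K\setminus V_i$. Each $j\ne i$ lies in $V_i$ independently with probability $1/2$. So the average of $u_i$ over tournaments is $\mathrm T_\rho\bar g_i$.

For a fixed tournament, the functions $x_iu_i$ are orthogonal. Indeed, if $j\notin V_i$, then neither $u_i$ nor $u_j$ depends on $x_j$.

Given $y_L$, $x_K$ and the tournament, draw signs $\xi_i$ with means $x_iu_i$. Draw them independently, except that the pair $(\xi_1,\xi_2)$ has the law
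$$\Pr[\xi_1=s_1,\ \xi_2=s_2]=\tfrac14\big[(1+s_1x_1u_1)(1+s_2x_2u_2)-s_1s_2Z\big],$$
where $Z=(1-|u_1|)(1-|u_2|)$. These probabilities are nonnegative, and the covariance of the pair is $-Z$. The sum $\sum_i\xi_i$ lies in $k+2\mathbb Z$ and has mean $G$ given $(x_K,y_L)$. By convexity of $q$,
$$\mathbb E[q(G)\mid y_L]\le\mathbb E\Big[\Big(\sum_i\xi_i\Big)^2\,\Big|\,y_L\Big]=k-2\,\mathbb E[Z\mid y_L].$$

Now fix the tournament and let $i\in\{1,2\}$. As functions of $(x_K,y_L)$, both $(1-u_i)/2$ and $(1+u_i)/2$ are images under $\mathrm T_{2\rho}$ of $[0,1]$-valued functions. Their means are $\mu_i$ and $1-\mu_i$, both at least $\delta$. Since $1-|u_i|\ge(1-u_i^2)/2$, estimate (E4) gives
$$\mathbb E[F\Delta]\ge2\,\mathbb E[FZ]\ge c(\delta)>0.\tag{13}$$

A convex combination of (12) and (13) gives $\mathbb E[F\Delta]\ge4c_1(1+\mathsf b(K))$, with $c_1$ independent of $\delta'$. The error term in (11) is at most $C(\delta')^{-\beta}\sqrt{\varepsilon/\delta'}\;\mathsf b(K)$. Taking $\varepsilon$ small proves the claim.

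**Restoring the features in $L$.** With $\operatorname{sgn}0=0$, define
$$\psi(s,t)=|s-2t|-\operatorname{sgn}(s)(s-2t).$$
This function is convex in $t$, and $0\le\psi(s,t)\le2(2|t|-|s|)_+$. For any $I$ and $\lambda>0$, Jensen's inequality, (E1) and (8) give
$$\sqrt n\,\mathbb E\psi(S,\lambda N_I)\le C\sum_{s\in2\mathbb Z}\mathbb E\big(2\lambda|\tilde N_I|-|s|\big)_+\le C\big(1+\lambda^2\mathsf b(I)\big).$$
For $0<\eta<1/2$, write $N=(1-2\eta)N_K+\eta(2N_K)+\eta(N_L/\eta)$. Convexity yields
$$\psi(S,N)-\psi(S,N_K)\le\eta\,\psi(S,2N_K)+\eta\,\psi(S,N_L/\eta).$$
Each $\sqrt n\,\mathrm T_\theta\mathrm D_i(\operatorname{sgn}S)$ is a weight, so (E3) gives $\sqrt n\,\mathbb E[\operatorname{sgn}(S)N_L]\ge c\,\mathsf a(L)$. Finally,
$$|H_g|-|S-2N_K|=-2\operatorname{sgn}(S)N_L+\psi(S,N)-\psi(S,N_K).$$
Combining these facts with (10), we obtain
$$\sqrt n\,\big(\mathbb E|H_g|-\Lambda_n\big)\le(C\eta-c_1)\big(1+\mathsf b(K)\big)+\big(C\eta^{-1}(\delta')^{\beta-4/3}-c\big)\,\mathsf a(L).$$
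Choose $\eta$ to make the first coefficient negative, then $\delta'$ to make the second negative, and then $\varepsilon$ as in the claim. We get $\mathbb E|H_g|<\Lambda_n$, contrary to $\mathbb E[fH_g]\ge\Lambda_n$. □

### Proof of Theorem 1

For part 1, signed majorities attain $\Lambda_n$. It remains to show that, for large $n$, the inequality $\mathbf{Inv}^\rho[f]\ge\Lambda_n$ forces $f$ to be a signed majority.

By monotonicity in $\rho$, we may assume $\rho\ge1/4$. We may also assume that $n$ is even. Indeed, for odd $n$, adding a dummy feature changes neither side of the inequality, and if the extended model is a signed majority then so is $f$.

By Lemma 2, some Boolean strategy has $\mathbb E[fH_g]\ge\Lambda_n$. Negating input $i$ in $f$ and in all the $g_j$, while replacing $g_i$ by $-g_i$, preserves this expectation. We may therefore assume $\mathbb Eg_i\ge0$ for every $i$, so that $\Pr[g_i=-1]\le\operatorname{Var}g_i$.

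Take $\varepsilon$ from Lemma 6. For large $n$, Lemma 5 gives $\sum_i\operatorname{Var}g_i<\varepsilon n$. Lemma 6 then shows that $f$ is a majority.

For part 2, every input of $\mathrm{MAJ}_{n-1}$ has influence $\Lambda_n/(n-1)$. In the stated model, $\mathrm D_if\ge0$ for $i\ge3$, so these features have invertibility $\Lambda_n/(n-1)$. The derivative $\mathrm D_1f$ is $x_2$ times a nonnegative function of $x_3,\dots,x_n$ with that same mean, and symmetrically for $\mathrm D_2f$. Hence
$$\mathbf{Inv}^\rho[f]=\frac{n-2+2\rho}{n-1}\,\Lambda_n,$$
which exceeds $\Lambda_n$ exactly when $\rho>1/2$. □

### Proof of Corollary 1

Theorem 1 at $\rho=1/4$, together with monotonicity, covers all $n\ge n_0(1/4)$ and $\rho\le1/4$. Only finitely many models remain. We have $\mathbf{Inv}^0[f]=\max_\sigma\mathbb E[f(x)\,\sigma\cdot x]$, which is less than $\Lambda_n$ unless $f$ is a signed majority. By continuity, these finitely many strict inequalities persist on a common interval $[0,\rho_0]$. □
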